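# A Short Derivation of the Saturation Probabilities of Continuous-Time Sigmoidal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network of sigmoidally coupled elements, some elements may be driven into saturation while the others remain active. Beer and Daniels calculated the probability that exactly $M$ of $N$ elements are active under their saturation criterion, for logistic networks with independent uniform parameters and a coupling weight range containing 0. Their formula requires at most $(N-M+1)(N-M+2)$ one-dimensional integrals. We give a short, self-contained proof under the same assumptions. Integrating over the self-weight last makes every integrand a single binomial expansion, and one identity between indicator functions replaces the analysis of overlapping regions. The integrals can then be evaluated exactly in terms of elementary functions and the Lambert function.

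## 1. Introduction

The response of a neuron or a gene levels off when its input is very large or very small. An element held in one of these flat ranges acts on its neighbors as a constant, and this may saturate them in turn. The number of elements that escape saturation measures the effective dimension of the network's dynamics. A standard setting for studying this number is the continuous-time sigmoidal network (CTSN)

$$\tau_i\dot y_i=-y_i+\sum_{j=1}^N w_{ij}\,\sigma(y_j+\theta_j),\qquad i=1,\dots,N, \tag{1.1}$$

where $\sigma(x)=1/(1+e^{-x})$. Here the $\theta_i$ are biases, the $w_{ii}$ are self-weights, and the other $w_{ij}$ are coupling weights.

Building on the analysis of a single element [1], Beer [2] divided the parameter space of Equation (1.1) into regions $\tilde{\mathcal R}^N_M$ in which exactly $M$ elements are active according to an idealized saturation criterion. His method for calculating their probabilities needed very many multiple integrals. The main result of Beer and Daniels [3] is an exact formula for $P(\tilde{\mathcal R}^N_M)$ that needs at most $(N-M+1)(N-M+2)$ one-dimensional integrals. It assumes independent uniform parameters and a coupling weight range containing 0.

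Their derivation, which is the only one we know, has three parts. First, they average a clipped saturation boundary over the self-weight, which requires inverting that boundary numerically [3, Section 4 and Appendix A.1]. Second, they find the distribution of an element's input by convolving piecewise polynomials piece by piece. This leads to nested sums of hypergeometric functions and to separate cases for the atoms [3, Sections 5–6 and Appendices A.2–A.5]. Third, they assemble these quantities by subtracting overlaps of boxes, using inequalities among the averaged boundaries [3, Section 7].

In this paper, we prove the same result by a shorter route. We leave the self-weight, instead of the input, as the last variable of integration. The first part then disappears, and the second reduces to the binomial theorem. We replace the third by one identity that holds for each individual network and can simply be averaged. As by-products, we obtain a simpler recurrence and an exact closed form for the integrals, which were evaluated numerically in [3].

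The tools are classical. Truncated power formulas for sums of uniform variables go back to Laplace; see [4, 5]. The successive freezing of elements is familiar from random Boolean networks [6, 7], and its independence of order is a finite form of the least fixed point principle [8]. Triangular recurrences like ours determine the final size of an epidemic [9, 10]. The closest antecedent of Section 5 is the enumeration of two-dimensional parking functions by Khare, Lorentz and Yan [11] (see also [12, Section 4]), which likewise classifies configurations by the unique place where a growth process stops.

## 2. Preliminaries

We first recall the saturation criterion of [3]. As in that paper, the probabilities we calculate refer to this criterion. An element with self-weight $w<4$ has saturation boundaries $\tilde I_L(w)=-2$ and $\tilde I_R(w)=2-w$. For $w\ge4$, the boundaries are the edges of its bistable range,

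$$\tilde I_L(w),\ \tilde I_R(w)=\pm2\ln\frac{\sqrt w+\sqrt{w-4}}2-\frac{w\pm\sqrt{w(w-4)}}2=\pm t-1-e^{\pm t}, \tag{2.1}$$

where $w=2+2\cosh t$ and $t\ge0$. The difference $\tilde I_R-\tilde I_L$ equals $4-w$ or $2(\sinh t-t)$, so $\tilde I_L\le\tilde I_R$ everywhere.

A *label* is a pair $(i,\mathrm{ON})$ or $(i,\mathrm{OFF})$. A *pattern* is a set of labels with at most one label for each element, and its unlabeled elements are ACTIVE. A pattern has *type* $(U,D)$ if it has $U$ ON labels and $D$ OFF labels. ON elements have output 1, OFF elements have output 0, and ACTIVE elements may have any output in $[0,1]$. Under a pattern $s$, the input to element $i$ from the other elements therefore ranges between

$$J_i^{\min}(s)=\sum_{j\ \mathrm{ON}}w_{ij}+\sum_{j\ \mathrm{ACTIVE}}\min(w_{ij},0),\qquad J_i^{\max}(s)=\sum_{j\ \mathrm{ON}}w_{ij}+\sum_{j\ \mathrm{ACTIVE}}\max(w_{ij},0), \tag{2.2}$$

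where all sums omit $j=i$. We say that $s$ *forces*

$$(i,\mathrm{ON})\ \text{ if }\ \theta_i+J_i^{\min}(s)>\tilde I_R(w_{ii}),\qquad (i,\mathrm{OFF})\ \text{ if }\ \theta_i+J_i^{\max}(s)<\tilde I_L(w_{ii}).$$

For a given $s$, these conditions involve only the parameters $(\theta_i,w_{i1},\dots,w_{iN})$, which we call the *row* of element $i$. They exclude each other, so the set $T(s)$ of labels forced by $s$ is itself a pattern. Labeling an ACTIVE element can only raise $J_i^{\min}$ and lower $J_i^{\max}$. Hence

$$s\subseteq s'\quad\text{implies}\quad T(s)\subseteq T(s'). \tag{2.3}$$

The *saturation pattern* $s^*$ of a network is obtained by starting with every element ACTIVE and adding forced labels until no new one is forced. The region $\tilde{\mathcal R}^N_M$ consists of the networks for which $s^*$ has $M$ ACTIVE elements. We check in Section 5.2 that $s^*$ is well defined and that this agrees with the description by bounding boxes in [3].

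## 3. Overall Approach

Let all parameters be independent, with the biases uniform on $[\theta_{\min},\theta_{\max}]$, the self-weights uniform on $[p,q]$, and the coupling weights uniform on $[a,b]$. The three intervals have positive length and, as in [3], $a\le0\le b$. We write $\langle\cdot\rangle$ for expectation and $x_+=\max(x,0)$. Any factor with exponent 0 equals 1 and is not evaluated.

Consider an element with bias $\theta$ and self-weight $w$, under a pattern in which $U$ of the other elements are ON, $D$ are OFF, and $A=N-1-U-D$ are ACTIVE. Define

$$R_{U,D}=P\big(\theta+J^{\min}\le\tilde I_R(w)\big),\qquad L_{U,D}=P\big(\theta+J^{\max}<\tilde I_L(w)\big). \tag{3.1}$$

These are the numbers ${}^N_R\chi^U_D$ and ${}^N_L\chi^U_D$ of [3]. The element is forced ON with probability $1-R_{U,D}$, forced OFF with probability $L_{U,D}$, and not forced with probability $R_{U,D}-L_{U,D}$.

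The theorem of Beer and Daniels states that, for all $N\ge1$ and $0\le M\le N$,

$$P(\tilde{\mathcal R}^N_M)=\sum_{U+D=N-M}\frac{N!}{U!\,D!\,M!}\,(R_{U,D}-L_{U,D})^M\,S_{U,D}, \tag{3.2}$$

where the numbers $S_{U,D}$, for $U+D\le N$, are determined by

$$\sum_{u=0}^U\sum_{d=0}^D\binom Uu\binom Dd(R_{u,d}-R_{U-1,D})^{U-u}(L_{U,D-1}-L_{u,d})^{D-d}S_{u,d}=(1-R_{U-1,D})^U(L_{U,D-1})^D, \tag{3.3}$$

and each $R_{u,d}$ and $L_{u,d}$ is a one-dimensional integral with an explicit integrand.

The term $(u,d)=(U,D)$ of Equation (3.3) is $S_{U,D}$, so this equation is a recurrence starting from $S_{0,0}=1$. The terms $(U-1,D)$ and $(U,D-1)$ vanish, and setting $i=U-u$ and $\alpha=i+D-d$ gives exactly Equation (7.8) of [3]. Only pairs with $u+d\le N-M$ are needed, and each contributes at most two integrals. This gives the bound $(N-M+1)(N-M+2)$.

We begin the proof with the integrals. Since the bias is uniform,

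$$P(\theta\le y)=P(\theta<y)=\frac{(y-\theta_{\min})_+-(y-\theta_{\max})_+}{\theta_{\max}-\theta_{\min}}.$$

We insert this in Equation (3.1), average over the coupling weights, and leave the self-weight until last. With

$$K_R(x)=\big\langle(x-J^{\min})_+\big\rangle,\qquad K_L(x)=\big\langle(x-J^{\max})_+\big\rangle$$

and $C=(\theta_{\max}-\theta_{\min})(q-p)$, the result is

$$\begin{aligned}
R_{U,D}&=\frac1C\int_p^q\Big[K_R\big(\tilde I_R(w)-\theta_{\min}\big)-K_R\big(\tilde I_R(w)-\theta_{\max}\big)\Big]\,dw,\\
L_{U,D}&=\frac1C\int_p^q\Big[K_L\big(\tilde I_L(w)-\theta_{\min}\big)-K_L\big(\tilde I_L(w)-\theta_{\max}\big)\Big]\,dw.
\end{aligned}\tag{3.4}$$

Leaving the input until last would give the integrals $\int F_R\,\rho_R$ and $\int F_L\,\rho_L$ that represent the same numbers in [3]. In our order, the saturation boundaries only have to be evaluated, never inverted. It remains to calculate $K_R$ and $K_L$ and to prove Equations (3.2) and (3.3).

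## 4. Calculating $K_R(x)$ and $K_L(x)$

On continuous functions $h$ that vanish for all sufficiently negative $x$, define the shift and integration operators

$$E_ch(x)=h(x-c),\qquad Zh(x)=\int_{-\infty}^xh(y)\,dy.$$

These operators commute, $E_cE_{c'}=E_{c+c'}$, and $\int_c^{c'}h(x-v)\,dv=(E_c-E_{c'})Zh(x)$. If $v$ is uniform on $[a,b]$, then splitting its range at 0 where necessary gives

$$\begin{aligned}
\langle h(x-v)\rangle&=\frac{(E_a-E_b)Z}{b-a}\,h(x),\\
\langle h(x-\min(v,0))\rangle&=\frac{b+(E_a-1)Z}{b-a}\,h(x),\\
\langle h(x-\max(v,0))\rangle&=\frac{a+(E_b-1)Z}{a-b}\,h(x).
\end{aligned}\tag{4.1}$$

By Equation (2.2), $J^{\min}$ is a sum of independent terms, $U$ of them distributed as $v$ and $A$ of them as $\min(v,0)$. Averaging over these terms one at a time, we have

$$K_R(x)=\frac{\big[(E_a-E_b)Z\big]^U\big[b+(E_a-1)Z\big]^A}{(b-a)^{U+A}}\;x_+ .$$

Since $E_cZ^nx_+=(x-c)_+^{n+1}/(n+1)!$, the binomial theorem now yields

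$$K_R(x)=\sum_{k=0}^A\sum_{i=0}^U\sum_{j=0}^k\binom Ak\binom Ui\binom kj\frac{(-1)^{i+j}\,b^{A-k}}{(b-a)^{U+A}}\,\frac{\big(x-(U+k-i-j)a-ib\big)_+^{U+k+1}}{(U+k+1)!}. \tag{4.2}$$

Exchanging $a$ and $b$ fixes the first operator in Equation (4.1) and exchanges the other two. Thus $K_L(x)$ is given by Equation (4.2) with $a$ and $b$ exchanged.

These formulas hold for all $U,A\ge0$, with no exceptional cases. We do not need the input distributions $\rho_R$ and $\rho_L$ of [3], but they can be read off, atoms included, as the distributional derivatives $K_R''$ and $K_L''$.

## 5. Calculating $P(\tilde{\mathcal R}^N_M)$

### 5.1 An Identity for a Single Network

Call a pattern *reachable* if its labels can be ordered so that each is forced by the set of its predecessors. By Equation (2.3), a reachable pattern satisfies $s\subseteq T(s)$. Now fix any set $V$ of labels, and call a pattern $s$ *closed* if it forces no label of $V\setminus s$. We claim that *exactly one pattern $s\subseteq V$ is both reachable and closed, and it is contained in every closed pattern.*

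To find one, start from the empty pattern and keep adding forced labels from $V$. Adding such a label to a reachable pattern $s$ gives a subset of $T(s)$, and hence another reachable pattern. The process stops at a closed one.

Next, let $s\subseteq V$ be reachable and let $s'$ be closed. If some label of $s$ were missing from $s'$, the first such label would be forced by a subset of $s'$, and hence by $s'$. This is impossible because $s'$ is closed. Thus $s\subseteq s'$. Applying this inclusion in both directions gives uniqueness and proves the claim.

Let $r(s)$ be the indicator that $s$ is reachable, and let $f_\lambda(s)$ be the indicator that $s$ forces the label $\lambda$. By the claim, every network satisfies

$$1=\sum_{s\subseteq V}r(s)\prod_{\lambda\in V\setminus s}\big(1-f_\lambda(s)\big), \tag{5.1}$$

where the sum runs over patterns. Here $f_\lambda(s)$ depends only on the row of the element named in $\lambda$, and $r(s)$ depends only on the rows of the elements labeled in $s$. By permutation symmetry, $\langle r(s)\rangle$ depends only on the type $(U,D)$ of $s$. We define $S_{U,D}=\langle r(s)\rangle$ and make two choices of $V$.

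### 5.2 Deriving Equation (3.2)

First let $V$ consist of all $2N$ labels, so that closed means $T(s)\subseteq s$. The process above is then the one that defines $s^*$. Its outcome is therefore independent of order and is the least solution of $T(s)=s$.

For fixed weights, the biases satisfying $T(s)=s$ form the bounding box of $s$ used in [3], and on this box $s^*\subseteq s$. So the region where $s^*=s$ is this box with the regions of all proper subpatterns removed, just as in [3, Section 7].

Let $s$ have type $(U,D)$ and $M$ ACTIVE elements. If $s$ is reachable, it forces its own labels and so cannot force their opposites. Hence $s^*=s$ exactly when $s$ is reachable and none of its $M$ ACTIVE elements is forced. These $M+1$ conditions involve disjoint sets of rows, so

$$P(s^*=s)=S_{U,D}\,(R_{U,D}-L_{U,D})^M.$$

There are $N!/(U!\,D!\,M!)$ patterns of this type, and summing over them and over $U+D=N-M$ gives Equation (3.2).

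### 5.3 Deriving Equation (3.3)

Now let $V$ be a pattern of type $(U,D)$, and multiply Equation (5.1) by $\prod_{\lambda\in V}f_\lambda(V)$. By Equation (2.3), we have $r(s)f_\lambda(V)=r(s)$ for $\lambda\in s$, and $f_\lambda(s)f_\lambda(V)=f_\lambda(s)$ for every $\lambda$. Thus

$$\prod_{\lambda\in V}f_\lambda(V)=\sum_{s\subseteq V}r(s)\prod_{\lambda\in V\setminus s}\big(f_\lambda(V)-f_\lambda(s)\big). \tag{5.2}$$

Within each term, on either side, the factors involve disjoint sets of rows and can be averaged separately. The mean of $f_\lambda(V)$ is $1-R_{U-1,D}$ for an ON label of $V$ and $L_{U,D-1}$ for an OFF label. If $s$ has type $(u,d)$ and $\lambda\in V\setminus s$, the corresponding means of $f_\lambda(s)$ are $1-R_{u,d}$ and $L_{u,d}$. Since $V$ has $\binom Uu\binom Dd$ subpatterns of type $(u,d)$, the average of Equation (5.2) is Equation (3.3).

Together with Equations (3.2), (3.4) and (4.2), this completes the proof of the theorem. ∎

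### 5.4 Two Consequences

The multiplication in Section 5.3 serves only to match the form of the recurrence in [3]. Averaging Equation (5.1) directly, for the same $V$, shows that the $S_{U,D}$ are also determined by the simpler recurrence

$$\sum_{u=0}^U\sum_{d=0}^D\binom Uu\binom Dd(R_{u,d})^{U-u}(1-L_{u,d})^{D-d}\,S_{u,d}=1. \tag{5.3}$$

For example, it gives $S_{0,1}=L_{0,0}$ and then

$$S_{0,2}=2L_{0,0}L_{0,1}-L_{0,0}^2=L_{0,1}^2-(L_{0,1}-L_{0,0})^2.$$

The last expression corresponds to the square with a missing corner in [3, Figure 5A].

Beer and Daniels also consider the part $\mathcal R^N_M$ of $\tilde{\mathcal R}^N_M$ in which every self-weight exceeds 4. If $p\le4<q$, conditioning on this event shows that $P(\mathcal R^N_M)$ is $\big((q-4)/(q-p)\big)^N$ times the value of Equation (3.2) for the self-weight range $[4,q]$. This is their Equation (2.2).

## 6. Closed-Form Expressions

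Although it is not needed for the proof, the remaining integration can also be carried out.

### 6.1 Exact Evaluation

By Equation (4.2), each integral in Equation (3.4) is a finite linear combination of integrals

$$\int_p^q\big(\tilde I(w)-c\big)_+^n\,dw,\qquad \tilde I=\tilde I_L\text{ or }\tilde I_R,\quad n\ge1.$$

On $w\le4$, the integrand is piecewise polynomial. On $w\ge4$, we use the variable $t$ of Equation (2.1), for which $dw=(e^t-e^{-t})\,dt$. Both boundaries decrease strictly from $-2$ to $-\infty$ as $t$ increases. Hence this part vanishes if $c\ge-2$, and otherwise it is cut off at the unique $t>0$ with $\pm t-1-e^{\pm t}=c$.

Setting $z=-e^{\pm t}$ turns the last equation into $ze^z=-e^{1+c}$. The cutoff is therefore

$$t=\ln\big(-W_{-1}(-e^{1+c})\big)\ \text{ for }\tilde I_L,\qquad t=-\ln\big(-W_0(-e^{1+c})\big)\ \text{ for }\tilde I_R,$$

where $W_{-1}\le-1\le W_0$ are the real branches of the Lambert function, the inverse of $ze^z$ [13]. Before the cutoff, the integrand is a polynomial in $t$, $e^t$ and $e^{-t}$, which has an elementary antiderivative. Thus, under the assumptions of Section 3, $P(\tilde{\mathcal R}^N_M)$ is given by a finite expression in elementary functions and the Lambert function, piecewise in the endpoints of the sampling ranges.

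### 6.2 The Normal Approximation

The approximate method of [3, Section 8 and Appendix A.6] also follows from Equation (3.4). It replaces the boundaries by $\hat I_R(w)=2-\min(w,4)$ and $\hat I_L(w)=2-\max(w,4)$, and it replaces $J^{\min}$ or $J^{\max}$ by a normal variable $X$ with the same mean $\mu$ and variance $\nu^2$.

The corresponding $K$ then becomes $G_1$, where $G_n(x)=\langle(x-X)_+^n\rangle/n!$. If $\nu=0$, this is $(x-\mu)_+^n/n!$. Otherwise, with $z=(x-\mu)/\nu$ and $\Phi$ the standard normal distribution function,

$$G_1(x)=\nu\big(z\Phi(z)+\Phi'(z)\big),\qquad G_2(x)=\tfrac12\nu^2\big((z^2+1)\Phi(z)+z\Phi'(z)\big).$$

Let $m$ be the point of $[p,q]$ nearest to 4. Since $G_2'=G_1$, splitting the range at $m$ gives

$$\begin{aligned}
\int_p^qG_1\big(\hat I_R(w)-\theta\big)\,dw&=G_2(2-p-\theta)-G_2(2-m-\theta)+(q-m)\,G_1(-2-\theta),\\
\int_p^qG_1\big(\hat I_L(w)-\theta\big)\,dw&=G_2(2-m-\theta)-G_2(2-q-\theta)+(m-p)\,G_1(-2-\theta).
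\end{aligned}$$

Subtracting the value at $\theta_{\max}$ from the value at $\theta_{\min}$ and dividing by $C$ gives the approximations to $R_{U,D}$ and $L_{U,D}$. We make no claim about their error.

## 7. Conclusions

We have derived the saturation probabilities of Beer and Daniels from two observations. Averaging over a uniform bias or coupling weight takes truncated powers to combinations of truncated powers, so these averages should come before the nonlinear average over the self-weight. In addition, saturation spreads monotonically and so has a unique stopping pattern, which gives both the sum over patterns and the recurrence.

The derivation also shows where each assumption enters. Section 5 uses only monotonicity, independence of the rows and permutation symmetry. Equations (3.2), (3.3) and (5.3) therefore remain valid when the three uniform distributions are replaced by any others, provided that the parameters stay independent and $R_{U,D}$ and $L_{U,D}$ are defined by Equation (3.1). Uniformity is used to calculate these single-element probabilities. The proof of the theorem uses the logistic boundaries only through the inequality $\tilde I_L\le\tilde I_R$.
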